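# SPARSE SECANT METHODS WITH INACCURATE FUNCTION VALUES: NEARLY MATCHING BOUNDS ON THE NUMBER OF EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ equations in $n$ unknowns near a solution at which the Jacobian has a known sparsity pattern, with at most $q$ entries per row, and singular values in a known interval $[1/\kappa,1]$, $\kappa\ge2$. Computed function values may depart from the linearization by arbitrary errors of relative Euclidean size $\varepsilon\le1/60$. We give a deterministic secant method that needs no initial Jacobian approximation and reduces the error by a factor $\delta$ in $O((q+\log n+\varepsilon^2n)\log\kappa+\log(1/\delta))$ evaluations. Conversely, if $5\le q\le n$ and $\kappa\ge20n^2$, there is a pattern on which every deterministic method needs $\Omega(q+\varepsilon^2n/\log^2n)$ evaluations to halve the error, even for symmetric positive definite linear systems. In this range the worst-case cost is therefore $q+\varepsilon^2n$, up to logarithmic factors. When $q$ exceeds a constant multiple of $\varepsilon^{-2}\log(n+\log\kappa)$, we also prove a lower bound of order $\varepsilon^2n(1+\log\kappa/\log(1/\varepsilon))$ for randomized methods.

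**Key Words.** quasi-Newton methods, sparse nonlinear equations, inaccurate secant conditions, least-change secant updates, evaluation complexity, lower bounds

## 1. Introduction.

Dennis and Walker (1985) studied the sparse secant update of Schubert (1970) and Broyden (1971) when the function differences that determine it are inaccurate. In their application, computed values have relative error at most $\varepsilon_F$ in the Euclidean norm. With a safeguarded secant condition, they bound the asymptotic q-factor by $\mu/(1-\mu)$, provided that

$$\mu=(1+\sqrt n)\,\varepsilon_FK_*<1,\tag{1.1}$$

where $K_*$ is the condition number of the Jacobian at the solution. They assume that the initial matrix is close to this Jacobian and that the steps are computed from exact function values.

The factor $\sqrt n$ in (1.1) comes from enclosing a ball of possible secant conditions in a box, and one might take it for an artifact of that construction. The point matters because sparsity is used to make the number of function evaluations independent of $n$. We therefore ask how many inaccurate function values the best possible method needs. It turns out that $\varepsilon_F\sqrt n$ can be replaced by a constant multiple of $\varepsilon_F$ in the asymptotic rate, but that its square governs the number of evaluations.

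*Problem.* Approximate a zero $x_*$ of $F:\Omega\subseteq\mathbf R^n\to\mathbf R^n$, given a point $x_0$, the sparsity pattern of the Jacobian, and inaccurate values of $F$.

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\|\cdot\|$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants. The subspace $\mathbf Z\subseteq\mathbf R^{n\times n}$ consists of the matrices with a given sparsity pattern, which has at most $q$ positions in each row.

*The standard hypothesis.* Numbers $\kappa\ge2$ and $\varepsilon\in(0,1/60]$ are given. There is an unknown $J\in\mathbf Z$ with $|J|\le1$ and $|J^{-1}|\le\kappa$ such that each evaluation at a point $x\in\Omega$ returns a vector $\tilde F(x)$ satisfying

$$|\tilde F(x)-J(x-x_*)|\le\varepsilon\,|J(x-x_*)|.\tag{1.2}$$

The set $\Omega$ contains the closed ball of radius $4\kappa|x_0-x_*|$ about $x_*$.

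The errors may vary from one evaluation to the next and have no statistical structure. They affect the steps as well as the secant conditions. As §4 shows, (1.2) accommodates noise, nonlinearity, and small Jacobian entries omitted from the pattern.

We say that a point $x$ *halves the error* if $|x-x_*|\le\frac12|x_0-x_*|$. Let $\mathcal N(n,q,\varepsilon,\kappa)$ be the least $T$ with the following property: for every $\mathbf Z$ as above, some deterministic method halves the error with at most $T$ evaluations whenever the standard hypothesis holds with $\Omega=\mathbf R^n$. A method may choose its evaluation points adaptively and do any amount of arithmetic. Our main result, Corollary 3.4, is that for $5\le q\le n$ and $\kappa\ge20n^2$,

$$c\left(q+\frac{\varepsilon^2n}{\log^2n}\right)\le\mathcal N(n,q,\varepsilon,\kappa)\le C\,(q+\log n+\varepsilon^2n)\log\kappa.\tag{1.3}$$

For comparison, $q+1$ exact values determine an affine $F$ with Jacobian in $\mathbf Z$; see Newsam and Ramsdell (1983), who refined the approach of Curtis, Powell and Reid (1974). By (1.3), this economy survives, up to logarithms, until $\varepsilon$ reaches about $\sqrt{q/n}$. For any fixed $\varepsilon>0$, however small, systems with five unknowns per equation can require $n^{1-o(1)}$ evaluations.

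Earlier work on inaccuracy mostly treats particular methods. Dembo, Eisenstat and Steihaug (1982) and Ypma (1983) consider Newton-like methods, and Dennis and Walker (1984) prove local improvement theorems for quasi-Newton methods. Bierlaire and Crittin (2006) fit linear models to noisy values by least squares. Xie, Byrd and Nocedal (2020) analyze BFGS with bounded errors.

The closest work on the number of evaluations assumes exact matrix-vector products. Amsel et al. (2024) show that $O(q)$ Gaussian products give a sparse approximation within a constant factor of the best in the Frobenius norm. Musco and Ramesh (2026) obtain bounds adapted to the individual pattern, and Gallmeier and Otto (2026) allow general row subspaces. Dereziński, Epperly and Meyer (2026) prove lower bounds for linear systems without a known pattern. We know of no earlier bounds that identify the joint effect of sparsity and inaccuracy.

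The method is given and analyzed in §2. The lower bounds are proved in §3, with the help of a combinatorial result established in the appendix. In §4 we return to the setting of (1.1).

## 2. A sparse secant method and its convergence.

Let $f_0=\tilde F(x_0)$. By (1.2), a computed value vanishes only at $x_*$, and we stop if an iterate has computed value zero. For $s\ne0$, define

$$y(s)=\frac{\tilde F(x_0+\alpha s)-f_0}{\alpha},\qquad\alpha=\frac{2\kappa|f_0|}{|s|},$$

and set $y(0)=0$. This is a lengthened difference of the kind used by Xie, Byrd and Nocedal (2020). It costs one evaluation, at a point of $\Omega$. Since $|J\alpha s|\ge2|f_0|\ge|J(x_0-x_*)|$, (1.2) gives

$$|y(s)-Js|\le3\varepsilon|Js|.\tag{2.1}$$

The method has two stages. The first uses sparse fits to construct a Jacobian approximation and a scaling of the variables. Both may be poor in some directions, but their total defect is bounded in terms of $\varepsilon^2n\log\kappa$. The second stage takes quasi-Newton steps and corrects poor directions as it meets them. Set

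$$K=(60\varepsilon)^2n,\qquad\tau=\lceil2\log_2\kappa\rceil,\qquad m=\lceil\max\{16q,\ 32\log(8n),\ K\}\rceil.$$

Note that $K\le\min\{n,m\}$.

*The first stage.* Set $G_0=I$. For $t=0,\dots,\tau-1$, let $W_t=G_t^{-1/2}$ and choose $V\in\mathbf R^{n\times m}$ such that

$$|V|^2\le5(n+m),\qquad|a^TW_tV|\ge\tfrac12\sqrt m\,|a^TW_t|\tag{2.2}$$

whenever $a^T$ is a row of a matrix in $\mathbf Z$. Let $S=W_tV$, and let the columns of $Y$ be the vectors $y(s)$ for the columns $s$ of $S$. Set

$$A_{t+1}=\arg\min_{A\in\mathbf Z}\|AS-Y\|,\qquad G_{t+1}=\tfrac12\,(G_t+A_{t+1}^TA_{t+1}).\tag{2.3}$$

Lemma 2.2 below shows that $V$ exists. Its choice involves no evaluations, and any fixed rule for choosing it makes the method deterministic.

*The second stage.* Start with $B=A_\tau$, $W=2G_\tau^{-1/2}$, and $(x_0,f_0)$. To *update $B$ with $(s,y)$* is to replace it by

$$B_+=B+\frac{(y-Bs)\,v^TW^{-1}}{v^Tv},\qquad v=W^{-1}s.\tag{2.4}$$

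This is the least-change secant update in the norm $\|\,\cdot\,W\|$, with no sparsity imposed. For $k=0,1,\dots$, carry out the first of the following cases that applies.

(a) Suppose that $|BWv|<1/4$ for some unit vector $v$. Put $s=Wv$ and $y=y(s)$, and update $B$ with $(s,y)$. Then, if $|y|\le3/5$, replace $W$ by $W(I+vv^T)$.

(b) Suppose that $s=-B^{-1}f_k$ satisfies $|s|>2\kappa|f_k|$. Update $B$ with $(s,y(s))$.

(c) Otherwise evaluate $f_+=\tilde F(x_k+s)$, where $s=-B^{-1}f_k$. If $|f_+|>5\varepsilon|f_k|$, update $B$ with $(s,f_+-f_k)$.

If case (c) occurs and $|f_+|<|f_k|$, set $(x_{k+1},f_{k+1})=(x_k+s,f_+)$. In all other events set $(x_{k+1},f_{k+1})=(x_k,f_k)$.

Several ingredients have precedents. The fit in (2.3) is a scaled form of the one analyzed by Amsel et al. (2024). The gradual removal of the identity from $G_t$ resembles the homotopies used in recursive preconditioning, as in Jambulapati et al. (2023). The change of $W$ in (a) is a space dilation in the sense of Shor (1985). Omitting an update when noise can explain the discrepancy goes back to Barrera and Dennis (1979), and Jiang and Mokhtari (2024) also update on rejected steps.

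**THEOREM 2.1.** *Let the standard hypothesis hold. The method is well defined and evaluates only at points of $\Omega$. It uses at most $1+m\tau$ evaluations before the second stage, and one per iteration afterwards. For every $\theta\ge5\varepsilon$, at most $192K\tau/\theta^2$ iterations have $|f_{k+1}|>\theta|f_k|$. Moreover,*

$$|f_k|\le\left[\varepsilon\left(5+840\sqrt{n\tau/k}\,\right)\right]^k|f_0|,\qquad k\ge1.\tag{2.5}$$

*For $0<\delta<1$, the iterates satisfy $|x_k-x_*|\le\delta|x_0-x_*|$ after at most*

$$C\left[(q+\log n+\varepsilon^2n)\log\kappa+\log(1/\delta)\right]\tag{2.6}$$

*evaluations in all.*

*Proof.* For a nonsingular $M$ with singular values $\sigma_i(M)$, define

$$\Phi(M)=\sum_{i=1}^n\max\{0,\ \log\sigma_i(M)^{-2}\}.$$

We measure the state of the second stage by

$$\Psi=\|(B-J)W\|^2+\Phi(JW)\ge0.$$

Let $\theta_k=|f_{k+1}|/|f_k|\le1$. Lemma 2.3 below shows that initially $\Psi\le6K\tau$. Lemma 2.4 shows that $\Psi$ never increases, and that it decreases by at least $\theta_k^2/32$ whenever $\theta_k>5\varepsilon$.

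The matrix $W$ is always nonsingular, and $B$ is nonsingular when (a) does not apply. In case (c),

$$|x_k+s-x_*|\le\left(\frac1{1-\varepsilon}+2\right)\kappa|f_k|\le4\kappa|x_0-x_*|,$$

because $|f_k|\le|f_0|\le(1+\varepsilon)|x_0-x_*|$. Thus the method is well defined.

The two lemmas give

$$\sum_{j:\ \theta_j>5\varepsilon}\theta_j^2\le192K\tau\le(840\varepsilon)^2n\tau.$$

This bounds the number of iterations with $\theta_j>\theta$ as claimed. By the arithmetic-geometric mean inequality,

$$\frac{|f_k|}{|f_0|}=\prod_{j<k}\theta_j\le\left(25\varepsilon^2+\frac{(840\varepsilon)^2n\tau}{k}\right)^{k/2},$$

which implies (2.5). Finally, $|f_k|\le\delta|f_0|/(2\kappa)$ implies $|x_k-x_*|\le\delta|x_0-x_*|$. At most $768K\tau$ iterations fail to halve $|f_k|$, so this accuracy holds once $k\ge768K\tau+\log_2(2\kappa/\delta)$. Adding $1+m\tau$ gives (2.6). ∎

**LEMMA 2.2.** *For any nonsingular $W_t$, a matrix $V$ of independent standard normal entries satisfies (2.2) with probability at least $3/4$.*

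*Proof.* For an $a\times b$ standard normal matrix with $a\ge b$, each of the events

$$\sigma_{\max}\ge\sqrt a+\sqrt b+u,\qquad\sigma_{\min}\le\sqrt a-\sqrt b-u$$

has probability at most $e^{-u^2/2}$ (Davidson and Szarek (2001, Thm. II.13)). Hence $|V|\le\sqrt n+2\sqrt m\le\sqrt{5(n+m)}$, except with probability at most $e^{-m/2}\le1/8$.

For each row of the pattern, the vectors $W_t^Ta$ form a subspace of dimension at most $q\le m/16$. Apply the bound on $\sigma_{\min}$, with $u=\sqrt m/4$, to the restriction of $V^T$ to this subspace. The second part of (2.2) then fails for some row with probability at most $ne^{-m/32}\le1/8$. ∎

Since (2.2) can be checked by singular value computations, a suitable $V$ is easy to find. Theorem 2.1 holds for every such choice.

**LEMMA 2.3.** *At the start of the second stage, $\|(B-J)W\|^2\le8K$ and $\Phi(JW)\le2K\tau$. In particular, $\Psi\le6K\tau$.*

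*Proof.* Put $E_t=A_t-J$ and $W_\tau=G_\tau^{-1/2}$. We show by induction that

$$\|E_{t+1}W_t\|^2\le K,\qquad0\le t<\tau.\tag{2.7}$$

The induction hypothesis is that $JW_t=X+X'$ with $|X|^2\le2$ and $\|X'\|^2\le2K$. For $t=0$, take $X=J$ and $X'=0$.

By (2.2), $\|V\|^2\le\min\{n,m\}|V|^2\le10nm$, and likewise $K|V|^2\le10nm$. Therefore

$$\|JS\|\le|X|\,\|V\|+\|X'\|\,|V|\le2\sqrt{20nm}.$$

Since $J\in\mathbf Z$, the matrix $E_{t+1}S$ is the orthogonal projection of $Y-JS$ onto $\{AS:A\in\mathbf Z\}$. Applying (2.2) to each row of $E_{t+1}$ and then using (2.1), we obtain

$$\|E_{t+1}W_t\|^2\le\frac4m\|E_{t+1}S\|^2\le\frac{36\varepsilon^2}{m}\|JS\|^2\le2880\,\varepsilon^2n\le K.$$

Now $2G_{t+1}\succeq G_t$ and $2G_{t+1}\succeq A_{t+1}^TA_{t+1}$. Consequently

$$\|E_{t+1}W_{t+1}\|^2\le2K,\qquad|A_{t+1}W_{t+1}|^2\le2,$$

which is the induction hypothesis for $t+1$. This proves (2.7). Since $W=2W_\tau$, it also proves the first assertion.

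For the second assertion, define $H_0=\bar H_0=I$ and

$$H_{t+1}=\tfrac12H_t+J^TJ,\qquad\bar H_{t+1}=\tfrac12\bar H_t+J^TJ+E_{t+1}^TE_{t+1}.$$

Clearly $\bar H_t\succeq H_t$. Since $A_{t+1}^TA_{t+1}\preceq2J^TJ+2E_{t+1}^TE_{t+1}$, we also have $\bar H_t\succeq G_t$. Let $\Delta=\frac12(\bar H_t-H_t)\succeq0$, so that

$$H_{t+1}+\Delta=\tfrac12\bar H_t+J^TJ\succeq\tfrac12G_t.$$

The inequality $\log\det(I+P)\le\operatorname{tr}P$ for $P\succeq0$, together with (2.7), gives

$$\log\det\bar H_{t+1}\le\log\det(H_{t+1}+\Delta)+2K.$$

Because $H_{t+1}\succeq\frac12H_t$,

$$\frac{\det(H_{t+1}+\Delta)}{\det H_{t+1}}=\det(I+\Delta^{1/2}H_{t+1}^{-1}\Delta^{1/2})\le\det(I+2\Delta^{1/2}H_t^{-1}\Delta^{1/2})=\frac{\det\bar H_t}{\det H_t}.$$

It follows that $\log(\det\bar H_\tau/\det H_\tau)\le2K\tau$.

Since $2^{-\tau}\le\kappa^{-2}$, we have $H_\tau\preceq2^{-\tau}I+2J^TJ\preceq4J^TJ$. The numbers $\sigma_i(JW)^{-2}$ are the eigenvalues of $(4J^TJ)^{-1}G_\tau$. By the minimax principle, they are bounded, in order, by the eigenvalues of $H_\tau^{-1}\bar H_\tau$. The latter are all at least one, so $\Phi(JW)\le2K\tau$. The last assertion follows from $\tau\ge2$. ∎

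**LEMMA 2.4.** *In each iteration of the second stage, either $\theta_k\le5\varepsilon$ and $\Psi$ is unchanged, or $\Psi$ decreases by at least $\theta_k^2/32$.*

*Proof.* If no update is made, the first alternative holds. Otherwise put $E=(B-J)W$, $M=JW$, and $\xi=y-Js$. From (2.4),

$$E_+:=(B_+-J)W=E\left(I-\frac{vv^T}{|v|^2}\right)+\frac{\xi v^T}{|v|^2}.\tag{2.8}$$

As in Broyden, Dennis and Moré (1973), the two terms are orthogonal, so

$$\|E_+\|^2=\|E\|^2-\frac{|Ev|^2-|\xi|^2}{|v|^2}.\tag{2.9}$$

In cases (a) and (b), $\theta_k=1$, and (2.1) gives $|\xi|\le|Mv|/20$.

Consider first case (a) with $|y|>3/5$, and case (b). In both,

$$|Mv|\ge\tfrac12|v|\quad\text{and}\quad|Mv|\ge2|BWv|.$$

In (a), this is because $|Mv|\ge\frac{20}{21}|y|>\frac12$. In (b), it is because $|Mv|=|Js|>2|f_k|=2|BWv|\ge\frac12|v|$. Hence $|Ev|\ge\frac12|Mv|$. By (2.9), $\Psi$ decreases by at least $\frac14(\frac14-\frac1{400})>\frac1{32}$.

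Next consider case (a) with $|y|\le3/5$. Then $|Mv|\le\frac{20}{19}|y|$, so $|Mv|^2\le2/5$. Put $D=I+vv^T$. By (2.8),

$$\|E_+D\|^2\le\|E\|^2+4|\xi|^2\le\|E\|^2+\tfrac1{250}.$$

Let $P$ be obtained from $M^TM$ by replacing each eigenvalue greater than one by one. Then $\Phi(M)=-\log\det P$ and $(MD)^T(MD)\succeq DPD$. The matrix $DPD$ has determinant $4\det P$ and the same eigenvalues as

$$P^{1/2}D^2P^{1/2}=P+3P^{1/2}vv^TP^{1/2}.$$

At most one of these eigenvalues exceeds one, and none exceeds $1+3|Mv|^2\le11/5$. Therefore

$$\Phi(MD)\le-\log\det(DPD)+\log\tfrac{11}5=\Phi(M)-\log\tfrac{20}{11}.$$

Thus $\Psi$ decreases by more than $1/2$.

Finally, consider case (c) with $|f_+|>5\varepsilon|f_k|$. By (1.2),

$$|\xi|\le\frac{\varepsilon}{1-\varepsilon}\,(|f_k|+|f_+|)\le\tfrac14|f_+|.$$

Since $Bs=-f_k$, we have $Ev=\xi-f_+$, and so $|Ev|^2-|\xi|^2\ge\frac12|f_+|^2$. Also $|v|\le4|BWv|=4|f_k|$. By (2.9), $\Psi$ decreases by at least $|f_+|^2/(32|f_k|^2)\ge\theta_k^2/32$. ∎

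*Remark.* Theorem 2.1 counts evaluations only. The matrices $W_t$, $W$, and $B$ are dense in general, and we have not tried to optimize the arithmetic or the constants.

## 3. Limits on the speed of convergence.

We now show that the term $\varepsilon^2n$ is unavoidable, up to logarithms. In this section $\Omega=\mathbf R^n$, $x_0=0$, and $F$ is affine.

In the first construction, the off-diagonal entries of the Jacobian lie along a single path in the graph of the pattern. Each evaluation reveals a short piece of the path, and the rest is concealed in the error. The path is chosen as the method proceeds, in the manner of Nemirovsky and Yudin (1983). The difficulty is to keep the concealed part consistent with all earlier answers while staying within the pattern.

For integers $d\ge2$ and $\ell\ge1$, let $\Gamma(d,\ell)$ be the following butterfly graph. Its vertices are the pairs $(j,a)$, where the *level* $j$ is an integer modulo $2\ell$ and $a\in\{1,\dots,d\}^\ell$. The vertex $(j,a)$ is joined to $(j+1,a')$ whenever $a$ and $a'$ agree except possibly in position $1+(j\bmod\ell)$. Each level has $w=d^\ell$ vertices. The graph $\Gamma(2,\ell)$ has degree at most four, and $\Gamma(d,1)$ is the complete bipartite graph $K_{d,d}$.

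Call the vertices on levels $0$ and $\ell$ *terminals*. A *segment* from a terminal $v$ on level $j$ is a sequence of vertices on levels $j+1,\dots,j+\ell$ which forms a path when preceded by $v$. There are $w$ segments from $v$, one ending at each terminal of the opposite level.

A symmetric pattern that includes the diagonal defines a graph on $\{1,\dots,n\}$. It *contains $\Gamma$ as a minor* if there are disjoint nonempty connected sets of indices $U_v$, one for each vertex $v$ of $\Gamma$, such that $U_v$ and $U_{v'}$ are joined by an edge whenever $v$ and $v'$ are adjacent.

**THEOREM 3.1.** *Let $\kappa\ge20n^2$. Suppose that the pattern of $\mathbf Z$ is symmetric, includes the diagonal, and contains $\Gamma(d,\ell)$ as a minor. Put $w=d^\ell$, and let $T$ be an integer with*

$$1\le T\le\frac{\varepsilon^2w}{240\log w}.$$

*Then every deterministic method that uses at most $T$ evaluations fails to halve the error on some affine problem that satisfies the standard hypothesis with $J$ symmetric positive definite.*

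The proof ends with two systems that the method cannot distinguish. They have the following form.

**LEMMA 3.2.** *Let $u_1,\dots,u_N\in\mathbf R^n$ be orthonormal, $N\ge2$, and set*

$$Q=2I-u_1u_1^T-\sum_{i=1}^{N-1}(u_iu_{i+1}^T+u_{i+1}u_i^T),\qquad Q'=Q-\left(1-\frac1{4n}\right)u_Nu_N^T.$$

*The eigenvalues of both matrices lie in $[1/(5n^2),4]$. No point halves the error for both $Qx=u_1$ and $Q'x=u_1$.*

*Proof.* Both matrices equal $2I$ on the orthogonal complement of the $u_i$. On the span of the $u_i$, their quadratic forms are

$$\sum_{i<N}(\xi_i-\xi_{i+1})^2+\beta^{-1}\xi_N^2,$$

with $\beta=1$ and $\beta=4n$, respectively. The corresponding tridiagonal matrix is positive definite and has norm at most four. Its inverse has entries $N-\max\{i,j\}+\beta\le5n$. This proves the bounds on the eigenvalues.

The solutions $x_*$ and $x_*'$ have coordinates $N-i+\beta$, so $|x_*'|\ge4|x_*|$. A point $x$ that halved both errors would satisfy $2|x_*|\le\frac12|x_*'|\le|x|\le\frac32|x_*|$, which is impossible. ∎

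*Proof of Theorem 3.1.* We may assume that exactly $T$ evaluations are made, at points $x^1,\dots,x^T$. We construct matrices of norm at most four. All matrices, right-hand sides, and answers are understood to be divided by four before use, which does not affect (1.2).

Fix a terminal $v_0$ and an index $i_0\in U_{v_0}$. Let $b$ be the $i_0$th coordinate vector, let $Q_0=2I-bb^T$, and let $P_0$ be the path consisting of $i_0$ alone.

When $x^k$ is presented, let $z^k$ be obtained from it by setting the components indexed by $P_{k-1}$ to zero. Give the vertices of $\Gamma(d,\ell)$ the weights

$$\mu_k(v)=|z^k|^{-2}\sum_{i\in U_v}(z_i^k)^2,$$

with $\mu_k=0$ if $z^k=0$. Theorem A.1 of the appendix, with $\lambda=4\varepsilon^{-2}\log w$, selects a segment $\pi_k$ from $v_{k-1}$ to a terminal $v_k$. It guarantees that no vertex is ever repeated and that, at the end,

$$\mu_k(v_k)+\sum_{t=k+1}^T\mu_k(\pi_t)\le\frac{\varepsilon^2}4,\qquad1\le k\le T.\tag{3.1}$$

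Extend $P_{k-1}$ within $U_{v_{k-1}}$ and then through the sets $U_v$, $v\in\pi_k$, in order, stopping at the first index reached in $U_{v_k}$. The sets are connected and disjoint, so the extension $P_k$ can be taken to be a simple path. Let $R_k$ be the symmetric adjacency matrix of its new edges, and put $Q_k=Q_{k-1}\pm R_k$. By the parallelogram law, the sign can be chosen so that

$$|Q_kx^k-b|\ge|Q_{k-1}x^k-b|\ge2|z^k|.\tag{3.2}$$

The second inequality holds because the rows of $Q_{k-1}$ outside $P_{k-1}$ are those of $2I$, and $b$ vanishes there. Answer the evaluation with $g^k=Q_kx^k-b$.

The matrix $Q_T$ is the matrix $Q$ of Lemma 3.2, with $u_1=b$ and the $u_i$ suitably signed coordinate vectors along $P_T$. Let $\hat Q$ be either $Q$ or $Q'$. Both belong to $\mathbf Z$. We claim that every answer is valid for $F(x)=\hat Qx-b$.

Let $I_k$ consist of the last index of $P_k$ and all later indices of $P_T$. The symmetric matrix $\hat Q-Q_k$ is supported on $I_k\times I_k$, and its absolute row sums are at most two. The set $I_k$ is disjoint from $P_{k-1}$. It is covered by the sets $U_v$ with $v=v_k$ or $v\in\pi_t$, $t>k$. Hence (3.1) and (3.2) give

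$$|F(x^k)-g^k|\le2\Big(\sum_{i\in I_k}(x_i^k)^2\Big)^{1/2}\le\varepsilon|z^k|\le\frac\varepsilon2|g^k|.$$

It follows that $|g^k|\le2|F(x^k)|$, and so $|g^k-F(x^k)|\le\varepsilon|F(x^k)|$, as claimed.

Both systems satisfy the standard hypothesis with $J=\hat Q/4$. The method returns the same point for both, and by Lemma 3.2 it fails on one of them. ∎

The theorem applies to familiar patterns. Consider the nine-point stencil on the mesh $|i|,|j|\le r$, with $r\ge3$. For integers $0\le a,b<r/2$, the lines $i-j=2a$ and $i+j=2b+1$ are connected and pairwise disjoint. They contain the adjacent points $(a+b,b-a)$ and $(a+b+1,b-a)$, respectively. The pattern thus contains $\Gamma(\lceil r/2\rceil,1)$ as a minor, and a deterministic method needs at least $c\varepsilon^2\sqrt n/\log n$ evaluations.

The term $q$ in (1.3) is needed even with exact values. The argument is classical, and we include it for completeness.

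**PROPOSITION 3.3.** *Let $\kappa\ge20n^2$, and suppose that the pattern includes the diagonal and a full principal $q\times q$ block. If $1\le T<q/2$, the conclusion of Theorem 3.1 holds, even with exact evaluations.*

*Proof.* Choose all $u_i$ to be supported on the indices of the block, and fix a unit vector $u_1$. When $x^k$ is presented, choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and $x^1,\dots,x^k$. This is possible because $2k<q$. Answer with $Q_kx^k-u_1$, where $Q_k$ is the matrix $Q$ of Lemma 3.2 formed from $u_1,\dots,u_{k+1}$.

For the final pair $Q,Q'$, the differences $Q-Q_k$ and $Q'-Q_k$ involve only vectors $u_i$ with $i>k$, so they annihilate $x^k$. The answers are therefore exact for both systems. Divide by four as before and apply Lemma 3.2. ∎

**COROLLARY 3.4.** *If $5\le q\le n$, $0<\varepsilon\le1/60$, and $\kappa\ge20n^2$, then*

$$c\left(q+\frac{\varepsilon^2n}{\log^2n}\right)\le\mathcal N(n,q,\varepsilon,\kappa)\le C\,(q+\log n+\varepsilon^2n)\log\kappa.$$

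*The lower bound remains true if only symmetric positive definite linear systems are admitted.*

*Proof.* The upper bound is Theorem 2.1 with $\delta=1/2$. Proposition 3.3 gives $\mathcal N\ge q/2$. Let $\ell$ be the largest integer with $2\ell\,2^\ell\le n$, so that $cn/\log n\le2^\ell\le n$. The pattern formed from $\Gamma(2,\ell)$, additional isolated vertices, and the diagonal has at most five positions per row. Theorem 3.1 gives $\mathcal N\ge c\varepsilon^2n/\log^2n$; if its range of $T$ is empty, this follows from $\mathcal N\ge1$. Averaging the two bounds completes the proof. ∎

These arguments use determinism and a fairly large condition number, and they do not account for the factor $\log\kappa$. When the rows are longer, a second construction addresses all three points.

**THEOREM 3.5.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\kappa\ge2$, $0<\varepsilon\le1/60$, and*

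$$C\varepsilon^{-2}\log(n+\log\kappa)\le q\le n.$$

*Then there is a pattern with at most $q$ positions per row such that every randomized method using at most*

$$c\,\varepsilon^2n\left(1+\frac{\log\kappa}{\log(1/\varepsilon)}\right)\tag{3.3}$$

*evaluations halves the error with probability at most $1/10$ on some affine problem satisfying the standard hypothesis.*

We use a cyclic shift, a well-known hard case for GMRES (Nachtigal, Reddy and Trefethen (1992)), and hide it in a random frame, as is usual in lower bounds for optimization (see, e.g., Carmon et al. (2020)). Here the frame is confined to small blocks, and each of its vectors is disclosed only gradually.

*Proof.* Set $\eta=\varepsilon/24$, $\sigma=1/\kappa$, and

$$\nu=\max\left\{1,\left\lfloor\frac{\log\kappa}{\log(1/\eta)}\right\rfloor\right\},\qquad h=\lceil\log(10n^2\nu)\rceil,\qquad D=\lceil16h/\eta^2\rceil.$$

If $C$ is large enough, then $2D\le q$. Let $p=\lfloor(n-1)/D\rfloor\ge1$ and $L=ph$. For small enough $c$, the quantity (3.3) is at most $(L-1)\nu$. We may therefore assume that exactly $(L-1)\nu$ evaluations are made.

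We use one probabilistic fact. Let $\Pi$ project onto a uniformly random $h$-dimensional subspace of a space of dimension $D'>h$. For fixed $z\ne0$ in that space and $\beta>1$,

$$\Pr\{|\Pi z|^2\ge\beta h|z|^2/D'\}\le\exp\big(h(1-\beta+\log\beta)/2\big)$$

(Dasgupta and Gupta (2003, Lemma 2.2)). Taking $\beta=8$ gives

$$\Pr\{|\Pi z|>\eta|z|\}\le e^{-h}\qquad\text{if }D'\ge D/2.\tag{3.4}$$

The same bound holds for random subspaces of dimension less than $h$.

*The problem.* Let $u_0$ be the first coordinate vector, and form $p$ disjoint blocks of $D$ coordinates from the others. Assign the indices $t=1,\dots,L$ to the blocks in order, $h$ to each. Let $S_t$ be the space of vectors supported in the block of $t$ and orthogonal to $u_0,\dots,u_{t-1}$. Put $v_{t,-1}=0$. For $j=0,\dots,\nu-1$, choose a uniformly random unit vector $\zeta_{t,j}\in S_t$ orthogonal to $v_{t,j-1}$, and set

$$v_{t,j}=\sqrt{1-\eta^{2j}}\;v_{t,j-1}+\eta^j\zeta_{t,j}.$$

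Let $u_t=v_{t,\nu-1}$. By rotational invariance, $u_t$ is uniform on the unit sphere of $S_t$, given the choices made for smaller $t$. Since $|v_{t,j}-v_{t,j-1}|\le\sqrt2\,\eta^j$,

$$|u_t-v_{t,j}|\le2\eta^{j+1}.\tag{3.5}$$

Let $\Pi_t$ project onto the span of $u_0,\dots,u_t$, and put $u_{L+1}=u_0$. Define

$$J=I-\Pi_L+\sigma\sum_{i=0}^Lu_{i+1}u_i^T,\qquad F(x)=Jx-\sigma u_0.$$

The singular values of $J$ are $1$ and $\sigma$, and $x_*=u_L$. Counting the first coordinate as a block, each row involves only its own block and the cyclically preceding one. On any leftover coordinates, $J$ is the identity. Thus $J$ lies in a fixed pattern with at most $2D$ positions per row.

*The answers.* Label the evaluations by the pairs $(t,j)$, $1\le t<L$, $0\le j<\nu$, in lexicographic order. For the point $x$ presented at $(t,j)$, write $z=(I-\Pi_{t-1})x$ and $v=v_{t,j}$. Consider the run in which the answer is

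$$g=(I-vv^T)z+\sigma\sum_{i=0}^{t-2}(u_i^Tx)u_{i+1}+\sigma(u_{t-1}^Tx)v-\sigma u_0.\tag{3.6}$$

In this run, $x$ depends only on the method's random choices and on the vectors drawn before $\zeta=\zeta_{t,j}$. Put $v'=v_{t,j-1}$ and $z'=z-(v'^Tz)v'$. By (3.4), the inequalities

$$|\zeta^Tz|\le\eta|z'|,\qquad|(\Pi_L-\Pi_t)x|\le\eta\,|(I-\Pi_t)x|\tag{3.7}$$

hold except with probability at most $(p+1)e^{-h}$. For the second inequality, condition on all choices through $u_t$ and apply (3.4) in each block.

Similarly, the output $\hat x$ satisfies $|u_L^T\hat x|\le\eta|\hat x|$, except with probability at most $e^{-h}$. This implies $|\hat x-x_*|^2\ge1-\eta^2$, so that the error is not halved. The total probability of all these exceptions is at most $n^2\nu e^{-h}\le1/10$.

*Validity of the answers.* Assume (3.7). The terms of (3.6) are mutually orthogonal, so

$$|g|\ge|(I-vv^T)z|,\qquad|g|\ge\sigma|u_{t-1}^Tx|.$$

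We claim that

$$|(I-vv^T)z|\ge\tfrac12\eta^j|z|.\tag{3.8}$$

If $|z'|\ge\frac35\eta^j|z|$, this holds because the component of $z$ orthogonal to both $v'$ and $\zeta$ has length at least $\sqrt{1-\eta^2}\,|z'|$. Otherwise $j\ge1$ and $|v'^Tz|\ge\frac45|z|$. The unit vector $\eta^jv'-\sqrt{1-\eta^{2j}}\,\zeta$ is then orthogonal to $v$, and its inner product with $z$ has magnitude at least $(\frac45-\frac35\eta)\eta^j|z|$. This proves (3.8).

Subtracting (3.6) from $F(x)$ gives

$$\begin{aligned}F(x)-g={}&(vv^T-u_tu_t^T)z+\sigma(u_{t-1}^Tx)(u_t-v)+\sigma(u_t^Tz)u_{t+1}\\&+\Big[\sigma\sum_{i=t+1}^L(u_i^Tx)u_{i+1}-(\Pi_L-\Pi_t)x\Big].\end{aligned}$$

Since $|vv^T-u_tu_t^T|\le|u_t-v|$, (3.5) and (3.8) bound the first term by $4\eta|g|$. The second is at most $2\eta|g|$. The third is at most $\eta^{j+1}|z|\le2\eta|g|$: if $\nu\ge2$, use $\sigma\le\eta^\nu$, and if $\nu=1$, use $u_t=\zeta$ and (3.7). By (3.7) and the bound on the first term, the bracket is at most

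$$2\eta\,|(I-u_tu_t^T)z|\le2\eta(1+4\eta)|g|\le4\eta|g|.$$

Thus $|F(x)-g|\le12\eta|g|=\frac\varepsilon2|g|$, which implies (1.2).

Let each actual evaluation return $g$ if $g$ satisfies (1.2), and $F(x)$ otherwise. The standard hypothesis then always holds. With probability at least $9/10$, the actual run coincides with the run above and does not halve the error. Averaging over the random problem gives one problem with the stated property. ∎

For fixed $\varepsilon$, the quantities (3.3) and (2.6) with $\delta=1/2$ are both of order $n\log\kappa$. Thus a known pattern with $O(\log(n+\log\kappa))$ positions per row can require as many evaluations as a full one, up to a factor depending only on $\varepsilon$.

## 4. An application.

We return to nonlinear equations with the error model behind (1.1). We also allow the pattern to omit small entries of the Jacobian, the other source of inaccurate secant conditions singled out by Dennis and Walker (1985).

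**PROPOSITION 4.1.** *Let $F$ be defined near $x_*$ and differentiable at $x_*$, with $F(x_*)=0$. Suppose that computed values satisfy $|\tilde F(x)-F(x)|\le\varepsilon_F|F(x)|$, and that some $J\in\mathbf Z$ satisfies*

$$|J|\le1,\qquad|J^{-1}|\le\kappa,\qquad|I-F'(x_*)J^{-1}|\le r,$$

*where $\kappa\ge2$. If $\varepsilon_F+r+\varepsilon_Fr<\varepsilon\le1/60$, then the conclusions of Theorem 2.1 hold for every $x_0$ sufficiently near $x_*$.*

*Proof.* Choose $r'>r$ with $\varepsilon_F+r'+\varepsilon_Fr'\le\varepsilon$, and write $e=x-x_*$. Since $|e|\le\kappa|Je|$, differentiability gives a ball $\Omega$ about $x_*$ on which $|F(x)-Je|\le r'|Je|$. On this ball,

$$|\tilde F(x)-Je|\le\varepsilon_F(1+r')|Je|+r'|Je|\le\varepsilon|Je|.$$

The standard hypothesis holds once $4\kappa|x_0-x_*|$ is less than the radius of $\Omega$. ∎

Suppose in particular that $F'(x_*)\in\mathbf Z$ is nonsingular and that $F$ is scaled so that $|F'(x_*)|=1$. We may take $J=F'(x_*)$, $r=0$, and $\kappa=\max\{2,K_*\}$. For any $\varepsilon\in(\varepsilon_F,1/60]$, Theorem 2.1 and (1.2) show that all but $O(n\log\kappa)$ iterations satisfy

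$$|J(x_{k+1}-x_*)|\le6\varepsilon\,|J(x_k-x_*)|.$$

This q-factor refers to the norm $|J\,\cdot\,|$, whereas that of Dennis and Walker refers to the Euclidean norm. The resulting r-factor holds in every norm and involves neither $n$ nor $K_*$. No exact values or initial Jacobian approximation are needed, and (1.1) may fail by an arbitrarily large margin. Estimate (2.5) shows how the dimension enters: the factor $\sqrt n$ of (1.1) is replaced by a multiple of $\sqrt{n\log\kappa/k}$, which decays as the iteration proceeds.

The bounds also indicate how accurately one should compute $F$. Suppose that $q\ge5$ and that $\kappa$ lies between $20n^2$ and a fixed power of $n$. A relative accuracy $\varepsilon=\min\{1/60,\sqrt{q/n}\}$ suffices to halve the error in $O((q+\log n)\log n)$ evaluations. Conversely, if deterministic methods are to halve the error on every pattern with $q\log^an$ evaluations, Corollary 3.4 forces

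$$\varepsilon\le C\sqrt{q/n}\;(\log n)^{1+a/2}.$$

We have not closed the logarithmic gap in (1.3). We also leave open whether randomization can substantially reduce the term $\varepsilon^2n$ when $q$ lies below the range of Theorem 3.5.

## Appendix.

Here we prove the result on paths used in Theorem 3.1. The proof combines averaging over intermediate destinations, as in Valiant and Brebner (1981), with the exponential weights used in on-line routing by Aspnes et al. (1997). For a weight function $\mu$ and a segment $\pi$, we write $\mu(\pi)$ for the sum of the weights of the vertices of $\pi$.

**THEOREM A.1.** *Let $w=d^\ell$, $\lambda\ge2\log w$, and $1\le T\le w/(60\lambda)$. Fix a terminal $v_0$ of $\Gamma(d,\ell)$. Suppose that nonnegative vertex weights $\mu_1,\dots,\mu_T$, each of total mass at most one, are presented in turn and may depend on earlier choices. There is a rule which, on receiving $\mu_t$, chooses a segment $\pi_t$ from $v_{t-1}$ to a terminal $v_t$, such that no vertex of $v_0,\pi_1,\dots,\pi_T$ is repeated and*

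$$\mu_k(v_k)+\sum_{t=k+1}^T\mu_k(\pi_t)\le\frac{\log w}{\lambda},\qquad1\le k\le T.\tag{A.1}$$

*Proof.* Define

$$\omega_k(t)=\exp\Big(\lambda\sum_{k<i\le t}\mu_k(\pi_i)\Big),\qquad\Sigma_t=\sum_{k=1}^t\omega_k(t),$$

where an empty sum is zero.

Suppose that $\mu_1,\dots,\mu_t$ and $\pi_1,\dots,\pi_{t-1}$ are known. Consider the segments from terminals on level $t\ell$, which are the candidates for $\pi_{t+1}$. Call such a segment $\pi$ *$t$-admissible* if

(i) it avoids $v_0,\pi_1,\dots,\pi_{t-1}$;

(ii) $\mu_k(\pi)\le1/\lambda$ for every $k\le t$;

(iii) $\displaystyle\sum_{k\le t}\omega_k(t-1)\mu_k(\pi)\le\frac{10}w\sum_{k\le t}\omega_k(t-1)$.

Choose a terminal on level $t\ell$ uniformly, and then a segment from it uniformly. The segment meets each of its levels in a uniformly distributed vertex. Since $\ell\le\lambda$, condition (i) fails with probability at most $T\ell/w\le1/60$. By Markov's inequality, (ii) fails with probability at most $T\lambda/w\le1/60$, and (iii) fails with probability at most $1/10$. The total is at most $2/15$.

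Call a terminal $v$ on level $t\ell$ *$t$-good* if $\mu_t(v)\le1/\lambda$ and at least half of the segments from $v$ are $t$-admissible. The proportion of terminals on this level that are not $t$-good is at most

$$\frac4{15}+\frac\lambda w<\frac12.$$

The rule is to choose $\pi_t$ to be a $(t-1)$-admissible segment from $v_{t-1}$ that ends at a $t$-good terminal. Every segment from $v_0$ counts as $0$-admissible. Such a choice exists by induction: at least half of the segments from $v_{t-1}$ are $(t-1)$-admissible, they end at distinct terminals, and more than half of the terminals on that level are $t$-good.

The segment $\pi_1$ avoids the level of $v_0$, and consecutive segments occupy disjoint sets of levels. Together with (i), this shows that no vertex is repeated.

By (ii), $\omega_k(t)\le e\,\omega_k(t-1)$ for $k\le t$. Use $e^u\le1+2u$ for $0\le u\le1$, and apply (ii) and (iii) to $\pi_{t+1}$, to get

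$$\Sigma_{t+1}\le1+\Sigma_t+2\lambda\sum_{k\le t}\omega_k(t)\mu_k(\pi_{t+1})\le1+\left(1+\frac{20e\lambda}w\right)\Sigma_t.$$

Since $\Sigma_1=1$ and $20e\lambda T\le w$, it follows that $\omega_k(T)\le\Sigma_T\le eT$. As $v_k$ is $k$-good, the left side of (A.1) is at most $(2+\log T)/\lambda$. Finally, $T\le w/60$ gives $2+\log T\le\log w$. ∎
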